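# The Worst-Case Order of Closed-Loop Savings from Greedy and Look-Ahead Scenario Removal in MPC of Storage Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario-Based Model Predictive Control (SCMPC) can lower its cost by discarding $R$ of its $K$ scenarios. This paper determines how much is gained in closed loop. It considers storage systems with $n$ independent channels, bounded log-concave disturbances, linear costs, and one joint chance constraint. The *efficiency* of a controller is its saving over robust MPC, as a fraction of the saving of exact stochastic MPC.

Let $K$ be the smallest admissible sample size and $M=\min\{n,R\}$. Up to absolute constants, the worst-case efficiency is $1/n$ without removal. For $R\ge1$, it is $\sqrt M/n$ under greedy removal and $M/n$ under optimal removal, both applied to the first stage cost. No rule that ranks the constraints by a monotone score of their next $b$ savings exceeds the order $M^{b/(b+1)}/n$. A simple rule attains this order whenever $R\ge 2n(b-1)$. These bounds hold at finite sample sizes. A scalar example shows, in addition, that optimal removal applied to the *total* predicted cost can lose the entire saving as $R\to\infty$.

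## 1 Introduction

Stochastic MPC (SMPC) accepts occasional violations of the state constraints in return for a lower cost. SCMPC approximates it by enforcing the constraints on finitely many sampled scenarios.

Schildbach, Fagiano, Frei and Morari [1] select the number of scenarios from a bound on the time-average of closed-loop violations. They also allow for the removal of scenarios by an optimal, a greedy, or a marginal algorithm. Removal is presented there as a way of buying performance with computation, with the SMPC solution as the limit. The size of the gain is studied by simulation.

The underlying theory of sampling and discarding is due to Campi and Garatti [2] and Calafiore [3]. Later work has sharpened its violation bounds [4,5]. Guarantees on the cost are available for *optimal* removal in static problems [2,6]. However, optimal removal is NP-hard, even if only the right-hand side is random [7]. Greedy and multiplier-based heuristics are therefore used instead [3,8]. Matching upper and lower bounds on their savings do not appear to have been published.

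This paper provides such bounds for a class of storage systems with independent log-concave disturbances. The bounds cover all *score rules* of depth $b$, which rank the active constraints by a monotone function of the savings from their next $b$ removals. Greedy removal on the first stage cost has depth $1$. For a violation level $\varepsilon<1/2$ and any admissible pair $(K,R)$ with $R\ge\max\{1,2n(b-1)\}$, the best worst-case efficiency at depth $b$ is
$$
\frac{R}{\varepsilon K}\,\min\{n,R\}^{-1/(b+1)},
$$
up to absolute constants.

In particular, the worst-case efficiency of greedy removal saturates at the order $n^{-1/2}$ once $R$ reaches $n$. A score rule with an efficiency independent of $n$ needs a depth of order $\log n$. That depth suffices if $R\ge 2nb$ and $K$ is the smallest admissible value.

The limitation is caused by a few closely spaced samples, which can hide a valuable constraint for the rest of the procedure. Blocking by one unlucky value is familiar from invasion percolation [9] and priority queues [10]. The likelihood-ratio step in Theorem 9 resembles the analysis of bandits with finite memory [11]. An additional difficulty here is that every removal alters all constraints at once; it is resolved in Lemma 6.

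Section 2 sets up the control problem, and Section 3 defines the removal rules. Section 4 proves the bounds. Two examples follow in Section 5, and Section 6 concludes.

## 2 Control Problem

Consider $n$ storage levels, called *channels*, with supplies $u_t$ and random demands $w_t$:
$$
x_{t+1}=\alpha x_t+u_t-w_t,\qquad x_t,u_t,w_t\in\mathbb R^n .
$$
The state constraint is $x_t\ge0$, jointly for all channels, with the violation level $\varepsilon$. The stage cost is $c^{\mathrm T}u_t$, up to an additive constant.

**Assumption 1 (Disturbances).** The vectors $w_t$ are i.i.d. with independent components. Component $j$ has the form $q_j(Y_j)$, where $Y_j$ is standard exponential and $q_j:[0,\infty)\to[0,\bar w]$ is continuous, convex and strictly decreasing.

Every log-concave density on $[0,\bar w]$ is covered. Its distribution function $F_j$ is log-concave [12], so $q_j(y)=F_j^{-1}(e^{-y})$ is convex.

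**Assumption 2 (Problem Data).** (a) $\alpha\in[0,1)$, $\varepsilon\in(0,1/2)$, and all $c_j>0$. (b) $\|x_0\|_\infty\le\bar w$, and the inputs are limited by $\|u_t\|_\infty\le2\bar w/(1-\alpha)$.

A system satisfying both assumptions is called a *plant*.

For a horizon $N\ge1$, write the predicted states as $\zeta_i-d_i$, $i=1,\dots,N$. Here $\zeta_i$ is the disturbance-free prediction and $d_i$ is the accumulated demand. The planned inputs correspond one-to-one to $\zeta_1,\dots,\zeta_N$, and
$$
\sum_{i=0}^{N-1}c^{\mathrm T}u_{i|t}=(1-\alpha)\sum_{i=1}^{N-1}c^{\mathrm T}\zeta_i+c^{\mathrm T}\zeta_N-\alpha c^{\mathrm T}x_t. \tag{1}
$$

Robust MPC, SMPC and SCMPC impose $\zeta_i\ge d_i$ surely, with probability $1-\varepsilon$ per stage, and on the retained scenarios, respectively. In each case, (1) is minimized stage by stage. The minimizers satisfy $\zeta_1\in[0,\bar w]^n$ and $\zeta_i\in[0,\bar w/(1-\alpha)]^n$. With $z_t:=\zeta_1$, the closed loop is
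$$
u_t=z_t-\alpha x_t,\qquad x_{t+1}=z_t-w_t .
$$
Hence the input bounds hold automatically, and the programs are always feasible.

For all controllers in this paper, $z_t$ is constant or depends only on the fresh scenarios of time $t$. The long-run average cost is therefore
$$
J=(1-\alpha)\,\mathbf E[c^{\mathrm T}z_t]+\alpha\,\mathbf E[c^{\mathrm T}w_t].
$$

Write the components of $z_t$ as $q_j(y_j)$. The violation probability is then $1-\exp(-\sum_jy_j)$, and robust MPC corresponds to $y=0$. Define
$$
g_j(y):=c_j\bigl(q_j(0)-q_j(y)\bigr),\qquad G:=\sum_jg_j(y_j),\qquad L:=-\log(1-\varepsilon).
$$
Each $g_j$ is concave and increasing with $g_j(0)=0$, and $\varepsilon\le L\le1.39\,\varepsilon$. SMPC attains
$$
G^\star:=\max\Bigl\{\sum_jg_j(y_j)\ \Big|\ y\ge0,\ \sum_jy_j\le L\Bigr\}
$$
at some maximizer $y^\star$.

**Definition 3 (Efficiency).** The *efficiency* of a controller is
$$
\eta:=\frac{J_{\rm robust}-J}{J_{\rm robust}-J_{\rm SMPC}}=\frac{\mathbf E[G]}{G^\star}.
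$$
Its *worst-case efficiency* is the infimum of $\eta$ over all plants with the given $n$ and $\varepsilon$.

## 3 Scenario-Based MPC with Removal

### 3.1 Admissible Pairs

The constraint on the first predicted state has support rank $n$. In the terminology of [1], the pair $(K,R)$ is *admissible* if
$$
\int_0^1\min\Bigl\{1,\binom{h}{R}\mathbf P[\mathrm{Bin}(K,\nu)\le h]\Bigr\}\,d\nu\le\varepsilon,\qquad h=R+n-1 .
$$
Dropping the binomial coefficient shows that the integral is at least $\min\{1,(R+n)/(K+1)\}$. Admissibility thus implies $R+n\le\varepsilon(K+1)$, and so
$$
R+n\le K/2,\qquad \varepsilon K\ge(R+n)/2. \tag{2}
$$
All pairs below are admissible. The proofs of Theorems 9 and 10 use only (2).

Conversely, a Chernoff bound shows that the integrand is at most $\min\{1,4^he^{-K\nu/2}\}$. The integral is therefore at most $3(R+n)/K$. The smallest admissible $K$ consequently satisfies
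$$
\varepsilon K\le4(R+n). \tag{3}
$$

### 3.2 Score Rules

Represent the first-step demand of each scenario by its vector $(Y_1,\dots,Y_n)$. The retained scenario with the smallest $Y_j$ is the *leader* of channel $j$. It supplies the active constraint of that channel, and its value after the last removal is $y_j$.

Fix a depth $1\le b\le K/2$ and put $\beta:=b+1$. The *window* of channel $j$ consists of the $\beta$ retained scenarios with the smallest values $v_0<\dots<v_b$ of $Y_j$. Removing the first $l$ of them would save
$$
\Gamma_{j,l}:=g_j(v_l)-g_j(v_0),\qquad l=1,\dots,b,
$$
in this channel.

**Definition 4 (Score Rule).** (a) The *score* of channel $j$ is $\varphi(c_j;\Gamma_{j,1},\dots,\Gamma_{j,b})$. The real-valued measurable function $\varphi$ is nondecreasing in each $\Gamma_{j,l}$, and it may depend on $n,K,R,\varepsilon$. The *top channel* has the highest score, with ties going to the lowest index.

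(b) In each of $R$ steps, a *score rule of depth $b$* removes either the leader of the top channel or a scenario that leads several channels. This choice may depend only on the lists of retained values of the channels and on which channels have a common leader.

Three examples are relevant.

- *Greedy removal* discards the scenario that most reduces the first stage cost. If this scenario leads only one channel, that channel has the largest $\Gamma_{j,1}$, and ties have probability zero. It is thus a score rule of depth $1$.
- *Marginal removal*, applied to the first-step constraints, follows the largest Lagrange multiplier. These multipliers are proportional to the $c_j$, so $\varphi=c_j$.
- *Look-ahead removal* uses $\varphi=\Gamma_{j,b}$ and always discards the leader of the top channel. This score is $c_j$ times the slack of the $\beta$-th tightest scenario, so it requires no trial solutions.

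The benchmark is *optimal first-stage removal*, which maximizes $G$ over all sets of $R$ scenarios. For $N=1$, it coincides with the optimal removal of [1]. Removal based on the total cost over a longer horizon is examined in Section 5.2.

## 4 Bounds on the Efficiency

### 4.1 Order Statistics and Traps

Let $Y_{j,1}<\dots<Y_{j,K}$ be the sorted values of all scenarios in channel $j$. The second index is called the *rank*. By Rényi's representation [13],
$$
Y_{j,k}-Y_{j,k-1}=\frac{E_{j,k}}{K-k+1},\qquad Y_{j,0}:=0,
$$
with independent standard exponentials $E_{j,k}$. These are extended to infinite sequences, and $S_{j,k}:=E_{j,1}+\dots+E_{j,k}$. Then
$$
\frac{E_{j,k}}K\le Y_{j,k}-Y_{j,k-1}\le\frac{4E_{j,k}}K, \tag{4}
$$
where the upper bound requires $k\le3K/4$. Any sum $S_k$ of $k$ independent standard exponentials satisfies
$$
\mathbf P[S_k\le\tau k]\le(\tau k)^k/k!\le(e\tau)^k. \tag{5}
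$$

Let $r_j$ be the rank of the final leader of channel $j$. Then $y_j=Y_{j,r_j}$ and $1\le r_j\le R+1$.

**Lemma 5 (Benchmark).** For $R\ge0$, the worst-case efficiency of optimal first-stage removal lies between $(R+1)/(17\varepsilon K)$ and $(R+1)/(\varepsilon K)$.

*Proof.* For $y_j^\star>0$, let $k_j:=\lceil(R+1)y_j^\star/L\rceil$. Since $\sum_j(k_j-1)\le R$, all scenarios of rank below $k_j$ in these channels can be removed together. By (4) and (5), $Y_{j,k_j}\ge k_j/(6K)$ with probability at least $1/2$. Also $(R+1)/(6KL)\le1$ by (2). Concavity then gives $\mathbf E[G]\ge G^\star(R+1)/(12KL)$.

For the upper bound, let $c_n=1$, let demand $n$ be uniform on $[0,1]$, and let the other $c_j$ tend to zero. Then $G^\star\ge\varepsilon$, while $\mathbf E[g_n(y_n)]\le(R+1)/(K+1)$. ∎

A *block* of channel $j$ is a set of $\beta$ scenarios with consecutive ranks in that channel. It is *passed* if $r_j$ exceeds its first rank. It is *private* if none of its scenarios ever leads another channel.

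**Lemma 6 (Private Blocks).** Consider a score rule with $b\le K/4$ and a channel $j$.

(a) If a private block is passed, then at some step it is the window of $j$ while $j$ is the top channel.

(b) Condition on the sorted values of all channels, and fix $l$ disjoint blocks of $j$. The probability that none of them is private is at most $(1-p)^l$, where
$$
p:=\Bigl(1-\frac{R+n}{K-b}\Bigr)^{\beta}\ge3^{-\beta}.
$$

**Lemma 7 (Final Ranks).** The following hold for any removal algorithm with $R\ge1$.

(a) $\mathbf E[y_j]\le8\,\mathbf E[r_j]/K$ for every $j$.

(b) The sum $Z$ of the $r_j$ over a fixed set of at most $R$ channels satisfies $\mathbf P[Z>22R]\le e^{-R}$ and $\mathbf E[Z]\le24R$.

Both lemmas are proved in Appendix A. The next lemma is used for both main bounds.

**Lemma 8 (Traps).** Consider a score rule with $b\le K/4$. Let $\kappa\in\{0,\dots,K\}$ be a stopping time of $(E_{j,k})_k$, and divide the ranks above $\kappa$ into consecutive blocks. Let $D\subset\mathbb R^b$ have probability at least $\pi>0$ under $b$ independent standard exponentials. Call the block with first rank $k$ a *trap* if $(E_{j,k+1},\dots,E_{j,k+b})\in D$.

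Let $\mathcal B$ be the event that, at some step, a trap is the window of $j$ while $j$ is the top channel. Then
$$
\mathbf E\bigl[(r_j-\kappa)^+\mathbf 1_{\mathcal B^{\rm c}}\bigr]\le\beta\,3^\beta/\pi .
$$

*Proof.* Let $Q$ be the number of these blocks that are passed, so that $r_j-\kappa\le1+\beta Q$. Passed blocks lie within the ranks $1,\dots,R+b$. Outside $\mathcal B$, none of them is a private trap, by Lemma 6(a).

Since $\kappa$ is a stopping time, the blocks are traps independently, each with probability at least $\pi$. Lemma 6(b) therefore yields
$$
\mathbf P[Q\ge l,\ \mathcal B^{\rm c}]\le(1-\pi p)^l .
$$
Summation over $l\ge1$ gives $\mathbf E[Q\mathbf 1_{\mathcal B^{\rm c}}]\le1/(\pi p)-1$, and the claim follows. ∎

For the rest of this section, let $R\ge1$ and
$$
M:=\min\{n,R\},\qquad\theta:=M^{-1/\beta},\qquad\text{so that}\quad\theta M=\theta^{-b}.
$$

### 4.2 A Limit for All Score Rules

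The construction has one valuable channel and $M-1$ decoys. The valuable channel eventually shows a window that resembles a very poor decoy window. It is then ignored until all decoys look worse at the same time.

**Theorem 9.** Let $(K,R)$ be admissible, $R\ge1$ and $1\le b\le K/2$. There is a plant with uniformly distributed demands and $c=(1,\dots,1)$ on which every score rule of depth $b$ has
$$
\eta\le5\cdot10^4\,\frac{R}{\varepsilon K}\,M^{-1/(b+1)} .
$$

*Proof.* Let demand $j$ be uniform on $[0,a_j]$, with $a_n=1$. Then $g_j(y)=a_j(1-e^{-y})\le a_jy$ and $G^\star\ge g_n(L)=\varepsilon$. By Lemma 7(a),
$$
\eta\le\frac8{\varepsilon K}\sum_ja_j\,\mathbf E[r_j]. \tag{6}
$$

Put $a:=192\,\theta$. If $a>1$, choose $a_j=\theta/n$ for all $j<n$. Since $r_j\le2R$, the sum in (6) is at most $2R+2\theta R\le386\,\theta R$, which suffices.

Now let $a\le1$. Then $M\ge192^\beta$, and $b\le M\le K/4$ by (2). Choose $a_j=a$ for the *decoys* $j=1,\dots,M-1$, and $a_j=\theta/n$ for $M\le j<n$.

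*Step 1: a threshold.* For $E=(E_1,\dots,E_b)$ with partial sums $S_1,\dots,S_b$, define
$$
\psi(E):=\varphi\Bigl(1;\frac{aS_1}{8K},\dots,\frac{aS_b}{8K}\Bigr),\qquad\pi_0:=\frac{M-1}{200R}.
$$
Let the entries of $E$ be independent standard exponentials, and choose a quantile $s$ with
$$
\mathbf P[\psi(E)<s]\le\pi_0\le\mathbf P[\psi(E)\le s].
$$
Let $\mathcal S$ be the event that, at some step, all decoys have scores below $s$.

*Step 2: $\mathcal S$ is unlikely.* Since $R+b\le3K/4$, Hoeffding's inequality gives
$$
\mathbf P[Y_{j,R+b}>2]\le e^{-K/40}\le e^{-M/10}.
$$
Suppose that $Y_{j,R+b}\le2$ for every decoy. If its leader at some step has rank $k$, then $k\le R$. By (4) and $e^{-2}>1/8$,
$$
\Gamma_{j,l}\ge g_j(Y_{j,k+l})-g_j(Y_{j,k})\ge\frac a{8K}\,(E_{j,k+1}+\dots+E_{j,k+l}).
$$
By monotonicity, its score is at least $\psi(E_{j,k+1},\dots,E_{j,k+b})$.

Suppose also that the final ranks of the decoys sum to at most $22R$. Then $\mathcal S$ requires positive ranks $k_1,\dots,k_{M-1}$, with sum at most $22R$, at which all these values of $\psi$ are below $s$. By independence of the channels, such ranks exist with probability at most
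$$
\binom{22R}{M-1}\pi_0^{M-1}\le\Bigl(\frac{22e}{200}\Bigr)^{M-1}\le e^{-(M-1)}.
$$
Together with Lemma 7(b) and $R\ge M\ge192^2$, this gives
$$
\mathbf P[\mathcal S]\le Me^{-M/10}+e^{-R}+e^{-(M-1)}\le M^{-1/2}\le\theta .
$$

*Step 3: channel $n$ is trapped.* Apply Lemma 8 to channel $n$, with $\kappa=0$ and
$$
D:=\{E\mid\psi(32E/a)\le s\}.
$$
The density of $32E/a$ is everywhere at least $(a/32)^b$ times that of $E$. Hence one may take $\pi=(a/32)^b\pi_0$.

If a trap is the window, then $\Gamma_{n,l}\le4S_l/K$ by (4), so the score is at most $s$. Channel $n$ loses all ties, and therefore $\mathcal B\subset\mathcal S$. It follows that
$$
\mathbf E[r_n]\le3\beta\Bigl(\frac{96}a\Bigr)^b\frac{200R}{M-1}+2R\,\mathbf P[\mathcal S]
\le600\,\beta2^{-b}\frac M{M-1}\,\theta R+2\theta R\le608\,\theta R .
$$

By Lemma 7(b), the decoys contribute at most $24aR=4608\,\theta R$ to the sum in (6). The remaining channels contribute at most $2\theta R$. The total is at most $5218\,\theta R$, which proves the claim. ∎

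### 4.3 A Matching Guarantee

The guarantee rests on a dichotomy. If the top score ever becomes small, the valuable channels must already have advanced. If it never does, a fixed share of the removals must have been profitable.

**Theorem 10.** Let $(K,R)$ be admissible with $R\ge\max\{1,2n(b-1)\}$. On every plant, look-ahead removal of depth $b$ has
$$
\eta\ge10^{-8}\,\frac R{\varepsilon K}\,M^{-1/(b+1)} .
$$
For $b=1$, the same bound holds for greedy removal.

*Proof.* Let $\mu_j$ be the right derivative of $g_j$, which is nonincreasing. Define
$$
\lambda:=\frac{G^\star}L,\qquad\gamma:=\frac{\theta R}{KL},\qquad
\tau:=\frac{(\theta R)^{-1/b}}{100}=\frac\theta{100}\Bigl(\frac MR\Bigr)^{1/b},\qquad s:=\frac{\lambda b\tau}{2K}.
$$
Note that $\theta R\ge1$, so $\tau\le1/100$. Moreover, (2) and the hypothesis on $R$ give $\gamma\le2$ and $KL\ge nb/2$. Let $\mathcal S$ now be the event that, at some step, all scores are at most $s$.

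*Step 1: valuable channels.* With $\sup\emptyset:=0$, put
$$
y_j^\circ:=\min\bigl\{y_j^\star,\ \sup\{y\mid\mu_j(y)\ge\lambda/2\}\bigr\},\qquad\omega_j:=g_j(y_j^\circ).
$$
The slope between $y_j^\circ$ and $y_j^\star$ is at most $\lambda/2$. Hence $\sum_j\omega_j\ge G^\star-\lambda L/2=G^\star/2$.

Call $j$ *valuable* if $\omega_j\ge G^\star/(4n)$. The valuable channels have a total weight $\sum\omega_j$ of at least $G^\star/4$. Each of them satisfies
$$
\frac{\omega_j}2\ge\frac{\lambda L}{8n}\ge\frac{\lambda b}{16K}>s. \tag{7}
$$

Let $k_0:=\lceil\theta R\rceil\le2\theta R$. Call a valuable channel *regular* if
$$
S_{j,k_0}\ge k_0/50\qquad\text{and}\qquad E_{j,k+1}+\dots+E_{j,k+b}>b\tau\quad\text{for }1\le k<k_0 .
$$
By (5), this fails with probability at most $e/50+k_0(e\tau)^b\le2e/50<1/8$. By Markov's inequality, the regular channels have total weight at least $G^\star/8$, except with probability $1/4$.

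*Step 2: the saving on $\mathcal S$.* Consider a step at which all scores are at most $s$. Take a regular channel, with leader rank $k$ and window values $v_0<\dots<v_b$.

If $k\ge k_0$, then $v_0\ge\theta R/(50K)\ge(\gamma/50)\,y_j^\circ$. Concavity gives $g_j(v_0)\ge\gamma\omega_j/50$.

If $k<k_0$, then $v_b-v_0>b\tau/K$. In this case $v_b\le y_j^\circ$ would imply $\Gamma_{j,b}>s$. So $v_b>y_j^\circ$, and (7) gives
$$
g_j(v_0)\ge\omega_j-s\ge\omega_j/2\ge\gamma\omega_j/50 .
$$

Later removals only increase the saving. Thus $G\ge\gamma G^\star/400$ on $\mathcal S$, outside the exceptional event of Step 1.

*Step 3: the saving on $\mathcal S^{\rm c}$ if $R/M\le600^b$.* At every step, the top score exceeds $s$. Under look-ahead removal, $b$ successive selections of a channel move its leader at least to the last value of the window seen at the first of them. They therefore save more than $s$. If channel $j$ is selected $N_j$ times, then
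$$
G\ge s\sum_j\lfloor N_j/b\rfloor\ge s\,\frac{R-n(b-1)}b\ge\frac{sR}{2b}.
$$
Under greedy removal, every step saves more than $s$, so the last bound holds as well. Since $\tau\ge\theta/60000$, it follows that $G\ge\gamma G^\star/240000$.

*Step 4: the saving on $\mathcal S^{\rm c}$ if $R/M>600^b$.* Here $M=n$ and $b\le R/2\le K/4$. Set
$$
\tau':=600\,(n/R)^{1/b}<1,\qquad\hat\mu:=\frac{\lambda\tau}{8\tau'}=\frac{\lambda\theta}{480000}.
$$
Let $\kappa_j$ be the first rank $k\ge1$ with $\mu_j(Y_{j,k})\le\hat\mu$, or $K$ if there is none.

Apply Lemma 8 to each channel with $D=[0,\tau']^b$ and $\pi=(\tau'/2)^b=300^bn/R$. By (4), a trap that is the window has a score of at most $4\hat\mu b\tau'/K=s$. Hence $\mathcal B\subset\mathcal S$ for every channel, and
$$
\mathbf E\Bigl[\mathbf 1_{\mathcal S^{\rm c}}\sum_j(r_j-\kappa_j)^+\Bigr]\le3\beta\,100^{-b}R\le0.06\,R .
$$
On $\mathcal S^{\rm c}$, the sum is therefore at most $R/2$, except on an event of probability at most $0.12$.

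Every step advances some leader, so $\sum_j(r_j-1)\ge R$. The numbers $k_j:=\min\{r_j,\kappa_j\}-1$ then sum to at least $h:=\lceil R/2\rceil$. Since $k_j<\kappa_j$, the slope of $g_j$ exceeds $\hat\mu$ below $Y_{j,k_j}$. This gives
$$
G\ge\frac{\hat\mu}K\sum_jS_{j,k_j}.
$$

There are at most $2^{h+n}\le4^h$ nonnegative integer vectors of length $n$ with sum $h$. By (5), all of them satisfy $\sum_jS_{j,k_j}\ge h/20$, except with probability $(4e/20)^h<0.01$. The same then holds for vectors with a larger sum. Consequently,
$$
G\ge\frac{\hat\mu R}{40K}\ge\frac{\gamma G^\star}{2\cdot10^7}.
$$

In all cases, $G\ge\gamma G^\star/(2\cdot10^7)$ with probability at least $1-0.25-0.12-0.01>0.6$. The claim follows from $G\ge0$ and $L\le1.39\,\varepsilon$. ∎

### 4.4 The Closed-Loop Trade-Off

For the smallest admissible $K$, (2) and (3) show that $R/(\varepsilon K)$ is within absolute constants of $M/n$. Lemma 5 and Theorems 9 and 10 then give Table 1.

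| Removal algorithm | Range | Worst-case efficiency |
|---|---|---|
| None | $R=0$ | $1/n$ |
| Greedy, first stage | $R\ge1$ | $M^{1/2}/n$ |
| Best score rule of depth $b$ | $R\ge\max\{1,2n(b-1)\}$ | $M^{b/(b+1)}/n$ |
| Optimal, first stage | $R\ge1$ | $M/n$ |

*Table 1: Worst-case efficiency up to absolute constants, for the smallest admissible $K$ and $M=\min\{n,R\}$.*

Greedy removal thus lies at the geometric mean of no removal and optimal removal.

**Remark 11 (Required Depth).** For every admissible pair with $R\ge1$, Theorem 9 and (2) bound the worst-case efficiency at depth $b$ by $10^5n^{-1/(b+1)}$. A guaranteed efficiency $\eta_0\in(0,1)$ hence requires
$$
b+1\ge\frac{\log n}{\log(10^5/\eta_0)},
$$
regardless of the sample size. Conversely, take $n\ge2$, $b=\lceil\log_2n\rceil$, $R\ge2nb$ and the smallest admissible $K$. Then look-ahead removal has an efficiency of at least an absolute positive constant.

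## 5 Examples

### 5.1 Greedy Removal with Many Scenarios

The constants in Section 4 are far from optimized. The following limit shows that the loss is already substantial at moderate dimensions.

Fix $n\ge2$ and $c=(1,\dots,1)$. Let demand $n$ be uniform on $[0,1]$ and all others uniform on $[0,a]$, where
$$
a:=\frac2{(1-\varepsilon)\sqrt{n-1}}.
$$

**Theorem 12.** If $K\to\infty$ and $R/K\to\varepsilon$, greedy removal on this plant satisfies
$$
\limsup\eta\le\frac{4L}{\varepsilon(1-\varepsilon)\sqrt{n-1}}+e^{-(n-1)/6}.
$$

*Proof.* The retained scenarios are exactly those in the orthant $\{Y\ge y\}$. By the Glivenko–Cantelli theorem for orthants, $\sum_jy_j\to L$ in probability. The first $n-1$ channels therefore contribute at most $aL+o(1)$ to $\mathbf E[G]$.

The values $U_{j,k}:=1-e^{-Y_{j,k}}$ are uniform order statistics. Their spacings are distributed as $K+1$ independent exponentials divided by their sum. Hence, for fixed $\chi>0$, the locations of the spacings below $\chi/K^2$ converge to a Poisson process of rate $\chi$ on $(0,1)$. Take $\chi=(n-1)/(2L)$ and $s=a\chi/K^2$.

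Let $\mathcal S$ be the event that, at some step, $\Gamma_{j,1}<s$ for all $j<n$. On $\mathcal S$, each of these channels has reached its first spacing below $\chi/K^2$. The locations of these spacings are independent, and their sum is at most $\sum_jy_j$. Since $L<1$,
$$
\limsup\mathbf P[\mathcal S]\le\mathbf P[\mathrm{Poisson}(\chi L)\ge n-1]\le(\sqrt e/2)^{n-1}\le e^{-(n-1)/6}.
$$

In channel $n$, consider the blocks of ranks $(2l-1,2l)$ whose spacing is at most $s$. Their locations converge to a Poisson process of rate $a\chi/2$. Outside $\mathcal S$, no such block is both private and passed, by Lemma 6(a). Lemma 6(b) applies with $p\to(1-\varepsilon)^2$. For $x\in(0,1)$, it gives
$$
\limsup\mathbf P[U_{n,r_n}>x,\ \mathcal S^{\rm c}]\le\exp\bigl(-a\chi(1-\varepsilon)^2x/2\bigr).
$$

Integrate over $x$, and use $U_{n,r_n}\le U_{n,R+1}\to\varepsilon$ on $\mathcal S$. This yields
$$
\limsup\mathbf E[G]\le aL+\frac2{a\chi(1-\varepsilon)^2}+\varepsilon e^{-(n-1)/6}.
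$$
Substituting $a$ and $\chi$ and dividing by $G^\star\ge\varepsilon$ completes the proof. ∎

For $\varepsilon=10\%$, the limiting efficiency is below $47\%$ at $n=101$ and below $15\%$ at $n=1001$. In both cases $a<1-\varepsilon$, so $G^\star=\varepsilon$. Discarding the $R$ largest demands of channel $n$ therefore gives $\eta\to1$.

### 5.2 Optimal Removal on the Total Cost

For $N>1$, optimal removal as defined in [1] minimizes the total cost (1). The next example explains why the first stage cost has been used above.

Let $n=1$, $N=2$, $c=1$ and $\alpha\in(2\varepsilon,1)$, with demands uniform on $[0,1]$. Then $G^\star=\varepsilon$.

**Theorem 13.** On this plant, remove the $R$ scenarios that minimize the total cost. If $K\to\infty$ and $R/K\to\varepsilon$, then both the efficiency and the closed-loop violation rate tend to zero.

*Proof.* Write $\zeta_1=1-\sigma$ and $\zeta_2=1+\alpha-\delta$. The violation rate is $\mathbf E[\sigma]$, and $\eta=\mathbf E[\sigma]/\varepsilon$.

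In the coordinates $v_i=1-w_{t+i}$, a scenario violates the plan if it lies in
$$
A(\sigma,\delta):=\{v\in[0,1]^2\mid v_0<\sigma\ \text{ or }\ \alpha v_0+v_1<\delta\}.
$$
By (1), optimal removal maximizes $(1-\alpha)\sigma+\delta$, subject to $A(\sigma,\delta)$ containing at most $R$ scenarios.

These sets are unions of two half-planes, so their empirical measures converge uniformly, almost surely. Any limit point of the maximizers therefore has area at most $\varepsilon$. Its objective value is at least $\sqrt{2\alpha\varepsilon}$, since $(0,\delta)$ is eventually feasible for each $\delta<\sqrt{2\alpha\varepsilon}$.

An area of at most $\varepsilon<\alpha/2$ forces $\delta<\alpha$. The area then equals $\sigma+((\delta-\alpha\sigma)^+)^2/(2\alpha)$, and so
$$
(1-\alpha)\sigma+\delta\le\sigma+\sqrt{2\alpha(\varepsilon-\sigma)}.
$$
The right-hand side is strictly decreasing on $[0,\varepsilon]$, because $\alpha>2\varepsilon$. Every limit point thus has $\sigma=0$, and bounded convergence gives $\mathbf E[\sigma]\to0$. ∎

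The controller assigns all risk to the second stage, which the receding horizon never executes. For comparison, at $\varepsilon=10\%$ the pair $(K,R)=(9,0)$ is admissible and has $\eta=1$ on the same plant.

## 6 Conclusion

For storage systems with independent, bounded, log-concave demands and linear costs, the worst-case saving of first-stage greedy removal has been determined up to absolute constants, for every admissible pair with $R\ge1$. The same has been done for the best score rule of depth $b$ when $R\ge2n(b-1)$. No sample size lifts the worst-case efficiency of such a rule above the order $n^{-1/(b+1)}$, whereas a logarithmic depth can remove the dependence on $n$.

The sharp constants remain open. So do the corresponding bounds for rules that remember earlier savings or that optimize several removals jointly across channels.

## Appendix A: Proofs of Lemmas 6 and 7

### Proof of Lemma 6

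(a) Consider the first scenario of the block to be removed. Score rules remove only leaders, and this scenario leads no channel other than $j$. It is therefore the leader of $j$, and $j$ is the top channel. The rest of the block is still retained at this step. So the leader has the first rank of the block, and the window is the block.

(b) Name each scenario by its rank in channel $j$. Given the sorted values, each other channel assigns the names to its ranks by a uniformly random bijection. These bijections are independent.

Run the rule while revealing only two kinds of entries of these bijections:

- the name of a scenario when it becomes a leader;
- the ranks of a scenario when it is removed.

By Definition 4, the rule needs no other information. The unrevealed part of each bijection remains uniform. When a channel needs a new leader, its unassigned names are exactly those of the retained scenarios. The new leader is thus uniform among the retained scenarios.

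The leaders of all channels other than $j$ can therefore be generated from a single i.i.d. sequence $\xi_1,\xi_2,\dots$, uniform on $\{1,\dots,K\}$. For each new leader, read on until a retained name appears. The ranks of removed scenarios are generated from separate randomness.

A leader remains a leader until it is removed. At the end, every name that was read has thus been removed or leads one of the $n-1$ other channels. Hence all these names belong to the set $H$ of the first $R+n-1$ distinct values of $(\xi_i)$. This is a uniformly random subset of that size, and every block disjoint from $H$ is private.

A given block is disjoint from $H$ with probability
$$
\prod_{i=0}^{b}\Bigl(1-\frac{R+n-1}{K-i}\Bigr)\ge p .
$$
The membership indicators of a uniform subset of fixed size are negatively associated [14]. That is, increasing functions of disjoint groups of them have nonpositive covariance. By induction, all $l$ blocks meet $H$ with probability at most $(1-p)^l$. Finally, (2) and $b\le K/4$ give $p\ge3^{-\beta}$. ∎

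### Proof of Lemma 7

(a) The sequence $\exp((S_{j,k}-2k)/2)$ is a supermartingale, because $2/e<1$. Hence $W:=\sup_{k\ge0}(S_{j,k}-2k)$ satisfies $\mathbf P[W>x]\le e^{-x/2}$ and $\mathbf E[W]\le2$. Since $r_j\le K/2$,
$$
y_j\le\frac2KS_{j,r_j}\le\frac2K(2r_j+W).
$$
Taking expectations and using $r_j\ge1$ proves the claim.

(b) Let $Z':=\sum(r_j-1)\ge Z-R$, with the sum taken over the chosen channels. If $Z'\ge h$, there are integers $0\le k_j\le R$ with sum $h$ such that the first $k_j$ scenarios of each chosen channel are removed. Together, these are at most $R$ distinct scenarios.

Fix such a vector $(k_j)$ and list its $h$ scenarios channel by channel. As long as at most $R$ distinct scenarios have appeared, the next entry is a repetition with conditional probability at most $R/K\le1/2$. The list therefore has at most $R$ distinct entries with probability at most
$$
\mathbf P[\mathrm{Bin}(h,1/2)\le R]\le4^R(5/8)^h .
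$$

The number of vectors is at most the coefficient of $x^h$ in $(1-x)^{-R}$. Evaluation at $x=3/4$ bounds it by $4^R(4/3)^h$. Thus $\mathbf P[Z'\ge h]\le16^R(5/6)^h$, and in particular
$$
\mathbf P[Z'\ge21R+i]\le e^{-R}(5/6)^i,\qquad i=0,1,\dots
$$
This gives the tail bound, as well as $\mathbf E[Z]\le22R+5e^{-R}\le24R$. ∎
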